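# Sharp efficiency bounds for the rank-based spline estimator in heteroscedastic varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** The rank-based spline estimator of a varying coefficient model uses local basis functions, but it ranks all residuals together. With identically distributed errors, its asymptotic efficiency relative to least squares is at least 0.864. We ask what remains of this guarantee when the errors are symmetric and their scale depends on the index variable. The estimators are compared on common knots, with negligible approximation bias and under mild regularity conditions. For normal errors and a uniform index, every nonconstant scale lowers the prediction efficiency below $3/\pi$, which is the opposite of what happens in the location problem. For unimodal errors whose scale varies by a factor of at most $R$, with $R\ge2$, the sharp lower bound on the pointwise efficiency is $R/(3R-2)$. If instead a fraction $w$ of the observations share the local scale, the sharp bound is an explicit function of $w$ that joins the two Hodges–Lehmann constants $1/3$ and $108/125$. The sharp bound in terms of $w$ is also found without unimodality.

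**Keywords** Asymptotic relative efficiency · Heteroscedasticity · Hodges–Lehmann bound · Polynomial spline · Rank regression · Unimodality

## 1 Introduction

Suppose that a response $Y$ follows the heteroscedastic varying coefficient model

$$Y=\boldsymbol X^T\boldsymbol\beta(U)+\sigma(U)\varepsilon. \tag{1}$$

Here $U\in[0,1]$ is an index variable, $\boldsymbol X$ is a vector of $p$ covariates, and the functions $\boldsymbol\beta$ and $\sigma$ are unknown. The error $\varepsilon$ has a symmetric density $h$ and is independent of $(\boldsymbol X,U)$.

For constant $\sigma$, the least-squares (LS) spline estimator of Huang et al. (2004) has two rank-based competitors. The local rank estimator of Wang et al. (2009) compares residuals with nearby index values. The rank-based spline estimator of Feng et al. (2015) compares every pair of residuals. Feng et al. find that its asymptotic relative efficiency (ARE) with respect to LS equals that of the Wilcoxon test. It is therefore $3/\pi$ for normal errors and never less than $108/125=0.864$ (Hodges and Lehmann 1956). They also remark that consistency extends to model (1), but do not consider efficiency there.

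Classical results suggest that ranking unlike errors together is harmless. Sen (1968) studies the Wilcoxon estimator of a common location when the observations have different symmetric distributions. Its efficiency is the Wilcoxon efficiency of the pooled distribution. Thus the bound 0.864 survives, and for normal errors unequal variances can only raise the efficiency. Kuljus and Zwanzig (2013) prove asymptotic normality of a rank estimator in linear regression with such errors. For efficiency bounds with identically distributed errors, see Bickel (1965) and Hallin et al. (2013). As far as we know, no bounds are available for a smoother that pools the ranks of heteroscedastic residuals.

This paper supplies them. A spline estimate at $u$ is driven by the errors near $u$, whereas the scores attached to those errors come from the whole sample. A residual from a noisy region usually has a very high or a very low rank, so it conveys little beyond its sign. Under the conditions of Sect. 2, which include negligible approximation bias, we obtain three results for errors with finite variance.

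1. For normal errors and a uniform index, the prediction efficiency lies in $(2/\pi,3/\pi]$. It equals $3/\pi$ only when the scale is constant.
2. For unimodal errors with $\sup\sigma/\inf\sigma\le R$ and $R\ge2$, the sharp lower bound on the pointwise ARE is $R/(3R-2)$. A twofold variation in scale already reduces the guarantee to $1/2$.
3. For unimodal errors, if a fraction $w$ of the observations have scale $\sigma(u)$, the sharp lower bound at $u$ is

$$e(w)=\frac{27\,\{(1+w)^{5/3}-(1-w)^{5/3}\}^3}{1000\,w^3\,(3-3w+w^2)}. \tag{2}$$

The endpoints $e(0+)=1/3$ and $e(1)=108/125$ are the bounds of Hodges and Lehmann (1956) for the sign test and the Wilcoxon test.

Section 2 gives the limit theory, and Sect. 3 states the efficiency bounds. They are evaluated numerically in Sect. 4 and discussed in Sect. 5. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The estimation procedure

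Let $(U_i,\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), with $p$ fixed. Let $B_1,\dots,B_K$ be the B-splines of a fixed degree $d$ on equally spaced knots in $[0,1]$, normalized to sum to one. Put

$$\mathbf B(u)=\mathbf I_p\otimes(B_1(u),\dots,B_K(u)),\qquad \boldsymbol Z=\boldsymbol X^T\mathbf B(U).$$

The rank-based spline estimator is $\hat{\boldsymbol\beta}(u)=\mathbf B(u)\hat{\boldsymbol\gamma}$, where $\hat{\boldsymbol\gamma}$ is any minimizer of

$$Q_n(\boldsymbol\gamma)=\frac1n\sum_{i<j}\big|(Y_i-\boldsymbol Z_i\boldsymbol\gamma)-(Y_j-\boldsymbol Z_j\boldsymbol\gamma)\big|.$$

If $X_1\equiv1$, this loss does not determine the overall level of $\beta_1$. We then fix the level by $\int\hat\beta_1=\int\beta_1$. Replacing the right side by a root-$n$ consistent estimate changes none of the results. The LS estimator on the same knots is denoted by $\hat{\boldsymbol\beta}_P$.

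### 2.2 Asymptotic properties

Write $\theta_n=\sqrt{K/n}$ and $\rho_n=\inf_{\boldsymbol\gamma}\|\mathbf B\boldsymbol\gamma-\boldsymbol\beta\|_\infty$. We assume the following.

(C1) The density of $U$ is bounded away from zero and infinity on $[0,1]$.

(C2) $\boldsymbol X$ is bounded. Either (a) the eigenvalues of $\mathrm{var}(\boldsymbol X\mid U=u)$ are bounded away from zero uniformly in $u$, or (b) $X_1\equiv1$ and the remaining covariates, if any, satisfy (a).

(C3) $\sigma$ is bounded away from zero and infinity and has finitely many discontinuities.

(C4) $h$ is symmetric, bounded and uniformly continuous, and $h(0)>0$.

(C5) $K\to\infty$, $K\log K/n\to0$ and $\rho_n=o(\theta_n)$.

Let $H_u$ and $h_u$ be the distribution function and density of $\sigma(u)\varepsilon$. Their pooled versions are $\bar H=EH_U$ and $\bar h=Eh_U$. Define

$$\tau(u)=\int\bar h\,h_u,\qquad \nu(u)=\int(\bar H-\tfrac12)^2h_u,\qquad V(u)=\frac{\nu(u)}{\tau^2(u)}.$$

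The prediction error of a function $\boldsymbol b$ is $\mathrm{PE}(\boldsymbol b)=E[\boldsymbol X^T\{\boldsymbol b(U)-\boldsymbol\beta(U)\}]^2$, with the expectation taken over a new $(\boldsymbol X,U)$.

**Theorem 1** *Assume (C1)–(C5). At every continuity point $u$ of $\sigma$,*

$$\big\{\mathbf B(u)(nE\boldsymbol Z^T\boldsymbol Z)^{-1}\mathbf B^T(u)\big\}^{-1/2}\{\hat{\boldsymbol\beta}(u)-\boldsymbol\beta(u)\}\xrightarrow{d}N\big(\mathbf 0,V(u)\mathbf I_p\big).$$

*Moreover,*

$$\frac{n}{pK}\,\mathrm{PE}(\hat{\boldsymbol\beta})\xrightarrow{p}\int_0^1V(u)\,du.$$

*If $E\varepsilon^2=1$, both statements hold for $\hat{\boldsymbol\beta}_P$ with $\sigma^2$ in place of $V$.*

**Remark 1** For constant $\sigma$, we recover the factor $V=1/(12\tau^2)$ of Feng et al. (2015). Their condition $E(\boldsymbol X\mid U)=\mathbf 0$ is not needed, so intercept functions and ordinary nonparametric regression are covered. The general theory of Cattaneo et al. (2024) concerns losses that are sums over single observations, and it does not apply to $Q_n$.

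From now on $E\varepsilon^2=1$. We define the pointwise and overall efficiencies by

$$\mathrm{ARE}(u)=\frac{\sigma^2(u)}{V(u)},\qquad \overline{\mathrm{ARE}}=\frac{E\sigma^2(U)}{EV(U)}.$$

When $U$ is uniform, as in all the examples of Feng et al. (2015), $\overline{\mathrm{ARE}}$ is the limit in probability of $\mathrm{PE}(\hat{\boldsymbol\beta}_P)/\mathrm{PE}(\hat{\boldsymbol\beta})$.

## 3 Efficiency of pooled ranks

Conditions (C1), (C3) and (C4) are in force throughout this section. A bound is called sharp if models satisfying the stated assumptions come arbitrarily close to it.

### 3.1 Normal errors

Let $\Psi(x)=\arcsin(x)/x$, which is convex and strictly increasing on $(0,1]$.

**Theorem 2** *Let $\varepsilon\sim N(0,1)$.*

*(i) Put $r=\sigma(u)/\{\sigma^2(u)+\sigma^2(U)\}^{1/2}$, and let $r'$ be an independent copy of $r$. Then*

$$\mathrm{ARE}(u)=\frac{(Er)^2}{E\arcsin(rr')}. \tag{3}$$

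*If $\sup\sigma/\inf\sigma\le R$, the following bounds hold and are sharp:*

$$\Big\{\Psi\Big(\frac{R^2}{1+R^2}\Big)\Big\}^{-1}\le \mathrm{ARE}(u)\le\Big\{\Psi\Big(\frac{1}{1+R^2}\Big)\Big\}^{-1}.$$

*(ii) We have $2/\pi<\overline{\mathrm{ARE}}\le3/\pi$. The lower bound is sharp. The upper bound is attained if and only if $\sigma(U)$ is almost surely constant.*

**Remark 2** In the location problem of Sen (1968), the efficiency is $12E\sigma^2(U)(\int\bar h^2)^2$. For normal errors and an independent copy $U'$ of $U$, Jensen's inequality gives

$$\int\bar h^2=E\big[2\pi\{\sigma^2(U)+\sigma^2(U')\}\big]^{-1/2}\ge\{4\pi E\sigma^2(U)\}^{-1/2},$$

with strict inequality unless $\sigma(U)$ is constant. So every nonconstant scale moves the location efficiency above $3/\pi$ and the overall spline efficiency below it.

### 3.2 A bounded ratio of scales

We call $h$ unimodal if it is nonincreasing on $[0,\infty)$.

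**Theorem 3** *Let $R\ge2$. If $h$ is unimodal and $\sup\sigma/\inf\sigma\le R$, then for every $u$,*

$$\mathrm{ARE}(u)\ge\frac{R}{3R-2}.$$

*The bound is sharp, even among infinitely differentiable $h$ and $\sigma$.*

**Remark 3** The bound is approached by nearly uniform errors, although uniform errors have efficiency one when the scale is constant. For $1<R<2$ we have not found the sharp bound. The proof shows that it is at least $\max(1/2,\,0.864/R^2)$.

### 3.3 A given share of the sample

The scale ratio is now unrestricted, but the local scale must occur with positive probability.

**Theorem 4** *Let $0<w\le1$, and suppose that $P\{\sigma(U)=\sigma(u)\}\ge w$.*

*(i) If $h$ is unimodal, then $\mathrm{ARE}(u)\ge e(w)$, with $e(w)$ given by (2).*

*(ii) Without unimodality,*

$$\mathrm{ARE}(u)\ge e_0(w):=\frac{108}{125}\cdot\frac{w^2}{3-3w+w^2}.$$

*Both bounds are sharp. If $\sigma(U)$ takes finitely many values with prescribed probabilities, the smallest being $w$, then $e(w)$ and $e_0(w)$ are also the sharp lower bounds for $\overline{\mathrm{ARE}}$ in the two cases.*

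**Remark 4** Up to scale, the least favorable density in (i) is

$$h(x)\propto\big[(1+w)^{2/3}-\max\{x^2,(1-w)^{2/3}\}\big]_+. \tag{4}$$

This is a parabola with a flattened top. It is the Hodges–Lehmann parabola at $w=1$ and tends to a uniform density as $w\to0$.

## 4 Numerical illustration

The numbers in this section are evaluated from the formulas above, without simulation.

Feng et al. (2015) use the contaminated normal distribution $0.9N(0,1)+0.1N(0,25)$ in their simulations. If the contamination is independent of $(\boldsymbol X,U)$, the efficiency is $2.41$. Now let $U$ be uniform, and let the normal errors have scale 5 on one tenth of $[0,1]$ and scale 1 elsewhere. The pooled error distribution is unchanged. However, (3) gives an efficiency of $0.76$ on the noisy part and $0.96$ on the rest, and $\overline{\mathrm{ARE}}=0.81$. Thus the same pooled error distribution can mean either a large gain over LS or an efficiency below 0.864.

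Tables 1 and 2 list the sharp bounds. Those in Table 1 are approached when the noisy region is short, and those in Table 2 when the scale ratio is large.

**Table 1** Sharp lower bounds for $\mathrm{ARE}(u)$ when the scale ratio is at most $R$

| $R$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Normal | 0.955 | 0.863 | 0.804 | 0.744 | 0.692 | 0.637 |
| Symmetric unimodal | 0.864 | 0.500 | 0.429 | 0.385 | 0.357 | 0.333 |

**Table 2** Sharp lower bounds for $\mathrm{ARE}(u)$ when the local scale has probability $w$

| $w$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Symmetric unimodal | 0.369 | 0.429 | 0.555 | 0.710 | 0.808 | 0.864 |
| Symmetric | 0.003 | 0.023 | 0.123 | 0.370 | 0.630 | 0.864 |

## 5 Discussion

A heavy-tailed normal quantile plot of the residuals is often taken as a reason to use ranks. The example in Sect. 4 shows that, for a spline fit, the residuals should also be plotted against the index. Heavy tails that arise only from a changing normal scale bring no gain in efficiency. Ranking within blocks of the index, or dividing the residuals by an estimated scale, are natural remedies, which we have not analyzed.

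Our comparison concerns unpenalized estimators with symmetric errors and negligible bias. It leaves open the sharp unimodal bound for $1<R<2$ and the sharp bound for $\overline{\mathrm{ARE}}$ at a fixed scale ratio.

## Appendix: Proofs of Theorems

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $P_n$ denotes the sample mean. Put $\delta_n=\theta_n\sqrt{\log K}$ and $\eta=\sigma(U)\varepsilon$.

Coordinates of $\boldsymbol v\in\mathbb R^{pK}$ are indexed by $a=(l,k)$. For $b=(l',k')$, we write $|a-b|=|k-k'|$. The Euclidean and maximum norms are $|\boldsymbol v|$ and $|\boldsymbol v|_\infty$, and $|\boldsymbol v|_K=K^{-1/2}|\boldsymbol v|$. Let $k(u)=\max(1,\lceil Ku\rceil)$.

We use three standard facts (de Boor 2001): the support of $B_k$ lies within $C/K$ of $k/K$; $B_kB_{k'}=0$ for $|k-k'|>d$; and $\int|\mathbf B\boldsymbol v|^2\asymp|\boldsymbol v|_K^2$.

By (C3) and (C4), the densities $h_u$ are uniformly bounded and uniformly equicontinuous, and $\chi(u,u'):=\int h_uh_{u'}\ge c$. Also, $\tau(u)$ and $\nu(u)$ are positive continuous functions of $\sigma(u)$. Define

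$$\boldsymbol\Gamma_g=KE\{g(U)\boldsymbol Z^T\boldsymbol Z\},\qquad \boldsymbol\Gamma=\boldsymbol\Gamma_1,\qquad \boldsymbol\Omega=\boldsymbol\Gamma_\tau^{-1}\boldsymbol\Gamma_\nu\boldsymbol\Gamma_\tau^{-1}.$$

The first lemma rests on the decay of inverses of band matrices (Demko 1977). See Huang (2003) for the local theory of LS splines.

**Lemma 1** *(i) For $g\in\{1,\tau,\nu,\sigma^2\}$, the eigenvalues of $\boldsymbol\Gamma_g$ lie in $[c,C]$, and $|(\boldsymbol\Gamma_g^{-1})_{ab}|\le Cq^{|a-b|}$ for a constant $q<1$.*

*(ii) Let $\sigma$ be continuous at $u$. Let $\boldsymbol b_n$ and $\boldsymbol b_n'$ be bounded vectors supported within a fixed distance of $k(u)$. Then $\boldsymbol b_n^T\{\boldsymbol\Omega-V(u)\boldsymbol\Gamma^{-1}\}\boldsymbol b_n'\to0$.*

*(iii) $K^{-1}\mathrm{tr}(\boldsymbol\Omega\boldsymbol\Gamma)\to p\int_0^1V$.*

*Proof* By (C2), the eigenvalues of $E(\boldsymbol X\boldsymbol X^T\mid U)$ are bounded away from zero and infinity. This gives the eigenvalue bounds in (i). In the expansion $\boldsymbol\Gamma_g^{-1}=C^{-1}\sum_{j\ge0}(\mathbf I-\boldsymbol\Gamma_g/C)^j$, the $j$th power has norm at most $(1-c/C)^j$, and its $(a,b)$ entry vanishes for $|a-b|>jd$. This gives the decay.

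For (ii), the entries of $\boldsymbol x_n=\boldsymbol\Gamma^{-1}\boldsymbol b_n$ decay geometrically away from $k(u)$. The band matrix $\boldsymbol\Gamma_g-g(u)\boldsymbol\Gamma$ has bounded entries, and those within any fixed distance of $k(u)$ tend to zero. Hence $|\{\boldsymbol\Gamma_g-g(u)\boldsymbol\Gamma\}\boldsymbol x_n|\to0$. With $g=\tau$, this yields $|\boldsymbol\Gamma_\tau^{-1}\boldsymbol b_n-\boldsymbol x_n/\tau(u)|\to0$, and likewise for $\boldsymbol b_n'$. Taking $g=\nu$ then proves (ii).

Apply (ii) to the $a$th unit vector and the $a$th column of $\boldsymbol\Gamma$, where $a=(l,k(u))$. It gives $(\boldsymbol\Omega\boldsymbol\Gamma)_{aa}\to V(u)$. Summing over $l$ and integrating over $u$ proves (iii), by bounded convergence. □

Choose $\boldsymbol\gamma_0$ with $\|\mathbf B\boldsymbol\gamma_0-\boldsymbol\beta\|_\infty\le2\rho_n$. In case (C2b), choose it so that the first component of $\mathbf B\boldsymbol\gamma_0$ has the same integral as $\beta_1$. Then $\Delta=\boldsymbol X^T\boldsymbol\beta(U)-\boldsymbol Z\boldsymbol\gamma_0$ satisfies $|\Delta|\le C\rho_n$. The residuals at $\boldsymbol\gamma_0+\boldsymbol v$ are $e_i(\boldsymbol v)=\eta_i+\Delta_i-\boldsymbol Z_i\boldsymbol v$. Let $\hat G_{\boldsymbol v}$ be their empirical distribution function, and let $G_{\boldsymbol v}=E\hat G_{\boldsymbol v}$. For a fixed $c_1>0$, put $\mathcal V_n=\{\boldsymbol v:|\boldsymbol v|_\infty\le c_1\delta_n\}$.

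**Lemma 2** $\sup_{\boldsymbol v\in\mathcal V_n}\sup_t|\hat G_{\boldsymbol v}(t)-G_{\boldsymbol v}(t)|=o_p(\theta_n)$.

*Proof* Consider the functions $\phi=I\{e(\boldsymbol v)\le t\}-I(\eta\le t)$, for $\boldsymbol v\in\mathcal V_n$ and $t\in\mathbb R$. For any fixed $\zeta\in(0,1)$ and large $n$, they satisfy $E\phi^2\le C(\delta_n+\rho_n)<\zeta^2$.

For $0<x<1$, cover $\mathcal V_n$ by at most $(C/x^2)^{pK}$ cubes of side $x^2$. On a cube with center $\boldsymbol v'$, we have $|e(\boldsymbol v)-e(\boldsymbol v')|\le Cx^2$. Choose quantiles $t_j$ of $e(\boldsymbol v')$, including $\pm\infty$, with probability spacing of order $x^2$. The indicators of $\{e(\boldsymbol v')\le t_j-Cx^2\}$ and $\{e(\boldsymbol v')\le t_{j+1}+Cx^2\}$ form brackets of $L_2$ size at most $Cx$. The indicators $I(\eta\le t)$ are bracketed by quantiles in the same way. So the bracketing numbers of our class satisfy $\log N_{[\,]}(x)\le CK\log(C/x)$.

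For a class with $|\phi|\le1$ and $E\phi^2<\zeta^2$, Lemma 3.4.2 of van der Vaart and Wellner (1996) states that

$$\sqrt n\,E\sup|P_n\phi-E\phi|\le CJ\Big(1+\frac{J}{\zeta^2\sqrt n}\Big),\qquad J=\int_0^\zeta\sqrt{1+\log N_{[\,]}(x)}\,dx.$$

Therefore

$$\theta_n^{-1}E\sup|P_n\phi-E\phi|\le C\zeta\sqrt{\log(C/\zeta)}+C\theta_n\log(C/\zeta).$$

Let $n\to\infty$ and then $\zeta\to0$. Finally, the empirical distribution function of the $\eta_i$ is within $O_p(n^{-1/2})=o_p(\theta_n)$ of $\bar H$. □

Put $\boldsymbol\ell=\mathbf 0$ in case (C2a). In case (C2b), define $\boldsymbol\ell$ by $\boldsymbol\ell^T\boldsymbol v=\int\sum_kv_{1k}B_k$. The possible values of $\hat{\boldsymbol v}=\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0$ are exactly the minimizers of the convex function

$$L(\boldsymbol v)=\frac1{2n}Q_n(\boldsymbol\gamma_0+\boldsymbol v)+\frac12(\boldsymbol\ell^T\boldsymbol v)^2.$$

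Let $\boldsymbol m(t)=E\{h_U(t)\boldsymbol Z\}$, whose entries are $O(1/K)$ uniformly in $t$. Set

$$\boldsymbol\xi=KP_n\boldsymbol Z^T\{\bar H(\eta)-\tfrac12\},\qquad \mathbf C=KE\{\boldsymbol Z^T\boldsymbol m(\eta)\}-K\boldsymbol\ell\boldsymbol\ell^T,\qquad \mathbf A=\boldsymbol\Gamma_\tau-\mathbf C.$$

By symmetry, $E\boldsymbol\xi=\mathbf 0$ and $\mathrm{var}(\boldsymbol\xi)=\theta_n^2\boldsymbol\Gamma_\nu$.

**Lemma 3** *(i) With probability tending to one, $|\boldsymbol\xi|_\infty\le C\delta_n$.*

*(ii) There are random variables $\kappa_n=o_p(1)$ such that, for all $\boldsymbol v\in\mathcal V_n$ and all subgradients $\boldsymbol S\in\partial L(\boldsymbol v)$, we have $K\boldsymbol S=\mathbf A\boldsymbol v-\boldsymbol\xi+\boldsymbol\omega$ with*

$$|\omega_a|\le\kappa_n\Big(\theta_n+|\boldsymbol v|_K+\sum_{b:\,|b-a|\le d}|v_b|\Big)\quad\text{for all }a. \tag{5}$$

*(iii) For all $\boldsymbol b$, we have $|\mathbf C\boldsymbol b|_\infty\le C|\boldsymbol b|_K$, $|\mathbf A^{-1}\boldsymbol b|\le C|\boldsymbol b|$ and $|\mathbf A^{-1}\boldsymbol b|_\infty\le C|\boldsymbol b|_\infty$.*

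*Proof* Consider the $O(K^2)$ functions

$$|Z_a|,\qquad Z_a\{\bar H(\eta)-\tfrac12\},\qquad \bar h(\eta)Z_aZ_b,\qquad KZ_am_b(\eta).$$

They are uniformly bounded, and each vanishes outside an event of probability at most $C/K$. By Bernstein's inequality and a union bound, with probability tending to one they all satisfy

$$K|P_n\phi-E\phi|\le C\delta_n. \tag{6}$$

This includes (i).

Every subgradient has the form $\boldsymbol S=-n^{-1}\sum_i\boldsymbol Z_i^Ts_i+\boldsymbol\ell\boldsymbol\ell^T\boldsymbol v$. Here $s_i=(2n)^{-1}\sum_js_{ij}$, where $s_{ij}=-s_{ji}\in[-1,1]$ equals $\mathrm{sgn}(e_i-e_j)$ whenever $e_i\ne e_j$. Hence

$$\hat G_{\boldsymbol v}(e_i-)\le s_i+\tfrac12\le\hat G_{\boldsymbol v}(e_i).$$

Equicontinuity and $E|\boldsymbol Z\boldsymbol v|\le C|\boldsymbol v|_K$ give, uniformly in $t$ and $\boldsymbol v\in\mathcal V_n$,

$$G_{\boldsymbol v}(t)=EH_U(t-\Delta+\boldsymbol Z\boldsymbol v)=\bar H(t)+\boldsymbol m(t)\boldsymbol v+O(\rho_n)+o(1)|\boldsymbol v|_K.$$

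Apply Lemma 2, put $t=e_i$, and expand around $\eta_i$. Uniformly in $i$ and $\boldsymbol v$, we obtain

$$s_i=\bar H(\eta_i)-\tfrac12-\bar h(\eta_i)\boldsymbol Z_i\boldsymbol v+\boldsymbol m(\eta_i)\boldsymbol v+o_p(1)\big(\theta_n+|\boldsymbol v|_K+|\boldsymbol Z_i\boldsymbol v|\big).$$

Substitute this into $K\boldsymbol S$, and use (6) and $E\{\bar h(\eta)\mid\boldsymbol X,U\}=\tau(U)$. The error from the term in $\boldsymbol m$ is at most $C\delta_nK^{-1}\sum_b|v_b|\le C\delta_n|\boldsymbol v|_K$. In coordinate $a$, the terms in $\boldsymbol Z_i\boldsymbol v$ involve only those $v_b$ with $|b-a|\le d$. This proves (ii).

The entries of $\mathbf C$ are $O(1/K)$, which gives the first bound in (iii). The matrix $\mathbf A$ is symmetric. With primes denoting an independent copy,

$$K^{-1}\boldsymbol v^T\mathbf A\boldsymbol v=\tfrac12E\{\chi(U,U')(\boldsymbol Z\boldsymbol v-\boldsymbol Z'\boldsymbol v)^2\}+(\boldsymbol\ell^T\boldsymbol v)^2\ge c\,\mathrm{var}(\boldsymbol Z\boldsymbol v)+(\boldsymbol\ell^T\boldsymbol v)^2.$$

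Write $\boldsymbol g=\mathbf B\boldsymbol v$. Conditioning on $U$ shows that $\int g_l^2\le C\,\mathrm{var}(\boldsymbol Z\boldsymbol v)$ for each component other than an intercept. In case (C2b), it follows that $\mathrm{var}\{g_1(U)\}\le C\,\mathrm{var}(\boldsymbol Z\boldsymbol v)$, and we also have $\int g_1^2\le C\,\mathrm{var}\{g_1(U)\}+(\boldsymbol\ell^T\boldsymbol v)^2$. Thus $\boldsymbol v^T\mathbf A\boldsymbol v\ge c|\boldsymbol v|^2$, which gives the second bound. The third follows from the first two, Lemma 1(i), and the identity $\mathbf A^{-1}=\boldsymbol\Gamma_\tau^{-1}(\mathbf I+\mathbf C\mathbf A^{-1})$. □

*Proof of Theorem 1* The set-valued map $\boldsymbol v\mapsto\boldsymbol v-K\mathbf A^{-1}\partial L(\boldsymbol v)$ has a closed graph and nonempty compact convex values. On $\mathcal V_n$ its values have the form $\mathbf A^{-1}(\boldsymbol\xi-\boldsymbol\omega)$. By Lemma 3, if $c_1$ is large, it sends $\mathcal V_n$ into $\frac12\mathcal V_n$ with probability tending to one.

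On that event, Kakutani's theorem gives a fixed point, which is a minimizer of $L$. Every minimizer in $\mathcal V_n$ is a fixed point and so lies in $\frac12\mathcal V_n$. Since the set of minimizers is convex, all minimizers lie in $\frac12\mathcal V_n$.

Consequently $\mathbf A\hat{\boldsymbol v}=\boldsymbol\xi-\boldsymbol\omega$, where $\boldsymbol\omega$ satisfies (5) at $\hat{\boldsymbol v}$. We have $|\boldsymbol\xi|_K=O_p(\theta_n)$ and $|\boldsymbol\omega|_K\le C\kappa_n(\theta_n+|\hat{\boldsymbol v}|_K)$. It follows that $|\hat{\boldsymbol v}|_K=O_p(\theta_n)$ and $|\boldsymbol\omega|_K=o_p(\theta_n)$. Put $\tilde{\boldsymbol v}=\boldsymbol\Gamma_\tau^{-1}\boldsymbol\xi$. Then

$$\hat{\boldsymbol v}-\tilde{\boldsymbol v}=\boldsymbol\Gamma_\tau^{-1}\big(\mathbf C\mathbf A^{-1}\boldsymbol\xi-\mathbf C\mathbf A^{-1}\boldsymbol\omega-\boldsymbol\omega\big). \tag{7}$$

The rows of $\mathbf C$ have norm $O(K^{-1/2})$, so each coordinate of $\mathbf C\mathbf A^{-1}\boldsymbol\xi$ has second moment at most $C\theta_n^2/K$. Also $|\mathbf C\mathbf A^{-1}\boldsymbol\omega|_\infty=o_p(\theta_n)$. Hence $|\hat{\boldsymbol v}-\tilde{\boldsymbol v}|_K=o_p(\theta_n)$.

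For the pointwise result, fix $q_1\in(q,1)$ and define $|\boldsymbol v|_u=\sum_{l,k}q_1^{|k-k(u)|}|v_{lk}|$. By Lemma 1(i), $\boldsymbol\Gamma_\tau^{-1}$ is bounded in this norm. Moreover, $|\boldsymbol\xi|_u=O_p(\theta_n)$, and (5) gives $|\boldsymbol\omega|_u\le o_p(1)(\theta_n+|\hat{\boldsymbol v}|_u)$. Thus (7) yields first $|\hat{\boldsymbol v}|_u=O_p(\theta_n)$ and then $|\hat{\boldsymbol v}-\tilde{\boldsymbol v}|_u=o_p(\theta_n)$. Therefore

$$\hat{\boldsymbol\beta}(u)-\boldsymbol\beta(u)=\mathbf B(u)\boldsymbol\Gamma_\tau^{-1}\boldsymbol\xi+o_p(\theta_n).$$

The leading term is a sum of independent centered vectors bounded by $CK/n=o(\theta_n)$. By Lemma 1(ii), its variance is $\theta_n^2\{V(u)\mathbf B(u)\boldsymbol\Gamma^{-1}\mathbf B^T(u)+o(1)\}$. The eigenvalues of $\mathbf B(u)\boldsymbol\Gamma^{-1}\mathbf B^T(u)$ lie in $[c,C]$. Lindeberg's theorem gives the first assertion.

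For the second, it suffices to find the limit of $\theta_n^{-2}K^{-1}\tilde{\boldsymbol v}^T\boldsymbol\Gamma\tilde{\boldsymbol v}$. With $\mathbf M=\boldsymbol\Gamma_\tau^{-1}\boldsymbol\Gamma\boldsymbol\Gamma_\tau^{-1}$ and $\alpha_i=\bar H(\eta_i)-1/2$, this quantity equals

$$\frac1n\sum_{i,j}\alpha_i\alpha_j\boldsymbol Z_i\mathbf M\boldsymbol Z_j^T.$$

The weights $\boldsymbol Z_i\mathbf M\boldsymbol Z_i^T$ are uniformly bounded. By the weak law of large numbers, the diagonal part is $K^{-1}\mathrm{tr}(\boldsymbol\Omega\boldsymbol\Gamma)+o_p(1)$. The off-diagonal part has mean zero and variance at most $2K^{-2}\mathrm{tr}\{(\mathbf M\boldsymbol\Gamma_\nu)^2\}=O(1/K)$. Now use Lemma 1(iii).

For LS, the normal equations read $\boldsymbol\Gamma\hat{\boldsymbol v}=KP_n\boldsymbol Z^T\eta-\boldsymbol\omega$, where

$$\boldsymbol\omega=(KP_n\boldsymbol Z^T\boldsymbol Z-\boldsymbol\Gamma)\hat{\boldsymbol v}-KP_n\boldsymbol Z^T\Delta.$$

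By (6), this vector satisfies (5) with no restriction on $\hat{\boldsymbol v}$. Lemma 1 and the argument above then apply with $(\tau,\nu,\mathbf C,\alpha_i)$ replaced by $(1,\sigma^2,\mathbf 0,\eta_i)$. The Lindeberg condition and the weak law hold because $\varepsilon$ is square integrable and independent of $(\boldsymbol X,U)$. □

*Proof of Theorem 2* Convolving normal densities gives $\sigma(u)\tau(u)=Er/\sqrt{2\pi}$. Let $\varepsilon,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, independent of $U$ and $U'$. The formula for a bivariate normal orthant probability gives

$$\nu(u)=P\{\sigma(u)\varepsilon>\sigma(U)\varepsilon_1,\ \sigma(u)\varepsilon>\sigma(U')\varepsilon_2\}-\frac14=\frac{E\arcsin(rr')}{2\pi}.$$

This proves (3). Equivalently,

$$\frac1{\mathrm{ARE}(u)}=\frac{E\{rr'\Psi(rr')\}}{E(rr')}. \tag{8}$$

The bounds in (i) follow from $1/(1+R^2)\le rr'\le R^2/(1+R^2)$. To approach them, take $\sigma(u)=R$ or $1/R$, with $\sigma=1$ outside a shrinking neighborhood of $u$.

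Jensen's inequality in (8), followed by $(Er)^2\le Er^2$, gives

$$\frac{V(u)}{\sigma^2(u)}\ge\Psi\big\{(Er^2/Er)^2\big\}\ge\Psi(Er^2).$$

Put $W=\sigma^2(U)$ and $W'=\sigma^2(U')$. A second application of Jensen's inequality, now with weight $W$, yields

$$\frac{EV(U)}{EW}\ge\Psi\Big(\frac1{EW}\,E\frac{W^2}{W+W'}\Big).$$

By symmetry,

$$E\frac{W^2}{W+W'}=\frac{EW}2+\frac14E\frac{(W-W')^2}{W+W'}.$$

Hence $EV(U)/EW\ge\Psi(1/2)=\pi/3$, with equality exactly when $W$ is constant.

The lower bound in (ii) follows from (i), since $\Psi(1)=\pi/2$. For its sharpness, let $\sigma=R$ on an interval of probability $w$ and $\sigma=1$ elsewhere. As $R\to\infty$, that interval dominates both $EW$ and $EV(U)$. For $u$ in the interval, $r$ tends to 1 on an event of probability $1-w$. Letting $w\to0$ in (3) gives $2/\pi$. □

For the remaining proofs, rescale $\varepsilon$ so that $E\varepsilon^2=1/3$, absorbing the factor into $\sigma$. Let $F$ and $f$ be the distribution function and density of $|\varepsilon|$. For an absolutely continuous nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, put

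$$D(\psi)=\int\psi'f,\qquad \|\psi\|^2=\int\psi^2f=\int_0^1\psi^2\{F^{-1}(t)\}\,dt.$$

With $\psi_u(x)=2\bar H\{\sigma(u)x\}-1$, the definitions give

$$\psi_u(x)=EF\{x\sigma(u)/\sigma(U)\},\qquad \mathrm{ARE}(u)=\frac{D(\psi_u)^2}{3\|\psi_u\|^2}. \tag{9}$$

Since $D$ is linear, Minkowski's inequality shows that **a lower bound for $D(\psi)/\|\psi\|$ is preserved under mixtures of $\psi$**. In this notation, the inequality of Hodges and Lehmann (1956) reads

$$D(F)=\int f^2\ge x_0:=\sqrt{108/125},$$

with equality for the parabolic density.

Suppose now that $h$ is unimodal. By Khintchine's representation (Dharmadhikari and Joag-Dev 1988), $|\varepsilon|$ is distributed as a positive variable $S$ times an independent uniform variable on $(0,1)$. Here $ES^2=1$. Let $g_k(x)=\min(x/k,1)$ for real $k>0$. Then

$$F=Eg_S,\qquad D(g_k)=\frac{F(k)}k=E\frac1{\max(S,k)}.$$

Gauss's inequality (same reference) gives

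$$F(k)\ge k\quad(k\le2/3),\qquad 1-F(k)\le\frac4{27k^2}\quad(k>0). \tag{10}$$

Part (i) of the next lemma is essentially the efficiency bound of Bickel (1965) for trimmed means. We include its short proof.

**Lemma 4** *Let $h$ be unimodal, $b=F(k)$ and $y=D(g_k)=b/k$. Then*

*(i) $\|g_k\|^2\le(1-2b/3)\min(1,y^2)$;*

*(ii) $\int_a^1g_k^2\{F^{-1}(t)\}\,dt\le(1-a)y^2$ for $0\le a\le1/2$.*

*Proof* Concavity of $F$ gives $F^{-1}(t)\le kt/b$ for $t<b$ and $F^{-1}(t)\ge kt/b$ for $t>b$. In particular,

$$g_k\{F^{-1}(t)\}\le\min(t/b,1). \tag{11}$$

Hence $\|g_k\|^2\le\lambda:=1-2b/3$. Furthermore,

$$\frac1{3k^2}=\frac{E\varepsilon^2}{k^2}\ge\|g_k\|^2+\int_b^1\Big(\frac{t^2}{b^2}-1\Big)dt=\|g_k\|^2+\Big(\frac1{3b^2}-\lambda\Big).$$

The last bracket is nonnegative. Multiplying it by $\|g_k\|^2/\lambda\le1$ shows that $1/k^2\ge\|g_k\|^2/(b^2\lambda)$. This proves (i).

The average of a nondecreasing function over $[a,1]$ is nondecreasing in $a$. So in (ii) it suffices to take $a=1/2$. If $b\le2/3$, then (10) gives first $k\le2/3$ and then $y\ge1$, and the claim is immediate. If $b\ge3/4$, the claim follows from (i). For $2/3<b<3/4$, (11) and (10) give

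$$\int_{1/2}^1g_k^2\{F^{-1}(t)\}\,dt\le\int_{1/2}^1\min(3t/2,1)^2\,dt=\frac{133}{288}<\frac{243}{512}\le\frac{27b^2(1-b)}8\le\frac{y^2}2.\qquad\square$$

*Proof of Theorem 3* By (9) and the mixture property, it suffices to consider $\psi(x)=F(rx)$ with $1/R\le r\le R$. Writing $D_r=D(\psi)$, we must show that

$$\|\psi\|^2\le\Big(1-\frac2{3R}\Big)D_r^2. \tag{12}$$

Let $S'$ be an independent copy of $S$. Since $\psi=Eg_{S'/r}$, we have

$$D_r=E\min(1/S,\,r/S').$$

Thus $D_r$ is concave and nondecreasing in $r$. Also $D_r=rD_{1/r}$ and $D_1\ge x_0$.

We claim that $D_2\ge1$. For $s\ge s'>0$,

$$\frac12\Big\{\frac1s+\min\Big(\frac1{s'},\frac2s\Big)\Big\}\ge\Big(\frac{s^2+s'^2}2\Big)^{-1/2}.$$

If the minimum is $1/s'$, this is the power mean inequality. Otherwise it follows from $3/2>\sqrt2$. The left side is the symmetrized integrand of $D_2$. Taking expectations and using Jensen's inequality with $ES^2=1$ proves the claim.

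*Case 1: $r\ge1$.* Concavity gives $\psi\le\min(rF,1)$, so $\|\psi\|^2\le1-2/(3r)$. For $r\ge2$, this and $D_r\ge1$ prove (12). For $1\le r\le2$, concavity of $D_r$ and $x_0>7/8$ give $D_r\ge1-(2-r)/8$. Hence $D_r^2\ge(2+r)/4$, and

$$\|\psi\|^2\le1-\frac2{3r}\le\frac{2+r}6\le\frac23D_r^2.$$

Since $R\ge2$, (12) follows.

*Case 2: $r<1$.* Put $a=1/R\le1/2$. Then $D_r\ge D_{1/R}=aD_R\ge a$. Since $\psi\le F$,

$$\int_0^a\psi^2\{F^{-1}(t)\}\,dt\le\frac{a^3}3\le\frac a3D_r^2.$$

The function $\psi$ is a mixture of the $g_k$. By Lemma 4(ii) and Minkowski's inequality, the integral over $[a,1]$ is at most $(1-a)D_r^2$. Adding the two bounds gives (12).

For sharpness, take $F$ uniform on $[0,1]$ and $r=R$. Then $D_R=1$ and $\|\psi\|^2=1-2/(3R)$, so equality holds in (12). Convolve the corresponding error density with a centered normal density of small variance. The result is smooth, symmetric and unimodal, and the quantities in (12) and the error variance converge as the smoothing vanishes. Now choose a smooth $\sigma$ with values in $[1,R]$, equal to $R$ at $u$ and to 1 outside a shrinking neighborhood of $u$. By (9), $D(\psi_u)$ and $\|\psi_u\|$ approach their values at $F(R\,\cdot)$.

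Finally, we verify the bound $0.864/R^2$ in Remark 3. For $r\ge1$, we have $D_r\ge x_0$ and $\|\psi\|^2\le r^2/3$. For $r<1$, we have $D_r\ge rx_0$ and $\|\psi\|^2\le1/3$. The mixture property gives the bound. □

*Proof of Theorem 4* Put $z=1-w$ and

$$N^2=\int_0^1(wt+z)^2dt=\frac{w^2+3wz+3z^2}3,\qquad \mu=\Big\{\int_0^1(2wt+z)^{2/3}dt\Big\}^{3/2}.$$

Then $3N^2=3-3w+w^2$ and $e(w)=\mu^2/(3N^2)$. By (9), $\psi_u=wF+zG$, where $G$ is a mixture of functions $F(r\,\cdot)$. Without any shape assumption, $D(\psi_u)\ge wx_0$ and $\|\psi_u\|\le N$. This proves the inequality in (ii).

Now let $h$ be unimodal. Then $G$ is a mixture of the $g_k$, so it suffices to prove

$$D(\psi)\ge\frac\mu N\|\psi\|\qquad\text{for }\psi=wF+zg_k,\quad k>0. \tag{13}$$

For $x\ge0$ and $s>0$, the arithmetic–geometric mean inequality gives

$$\frac xs+\frac\mu2s^2\ge\varphi(x):=\frac32\mu^{1/3}x^{2/3}. \tag{14}$$

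Also $\int_0^1\varphi(2wt+z)\,dt=3\mu/2$. Hence $\mu\le\int_0^1(2wt+z)/s(t)\,dt$ for every positive function $s$ with $\int_0^1s^2=1$. Equality holds when $s(t)\propto(2wt+z)^{1/3}$. The choices $s\equiv1$ and $s(t)=\sqrt{5/3}\,t^{1/3}$ give

$$\mu\le1,\qquad \mu\le x_0(w+5z/4). \tag{15}$$

We first treat small $k$. Let $s(t)$ be the quantile function of $S$. Since $D(F)=E\{1/\max(S,S')\}=\int_0^12t/s(t)\,dt$, we have

$$D(\psi)+\frac\mu2=\int_0^1\Big[\frac{2wt}{s(t)}+\frac z{\max\{s(t),k\}}+\frac\mu2s^2(t)\Big]dt.$$

By (14), the integrand is at least $\varphi(2wt+z)$ when $s(t)\ge k$, and at least $\varphi(2wt)+z/k$ otherwise. Thus $D(\psi)\ge\mu-\Lambda$, where

$$\Lambda=\int_0^1\big[\varphi(2wt+z)-\varphi(2wt)-z/k\big]_+dt.$$

*Case 1: $w\le1/2$ and $k\le1/2$.* Since $\varphi$ is subadditive and $z\ge1/2$,

$$\varphi(2wt+z)-\varphi(2wt)\le\tfrac32z^{2/3}\le2z\le z/k.$$

So $\Lambda=0$, and (13) follows from $\|\psi\|\le N$.

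*Case 2: $w\ge1/2$ and $k\le2/3$.* Writing the increment of $\varphi$ as an integral, we obtain

$$\Lambda\le\int_0^z\!\int_0^1\Big[\varphi'(2wt+x)-\frac1k\Big]_+dt\,dx\le\frac z{2w}\int_0^\infty\Big[\Big(\frac\mu x\Big)^{1/3}-\frac1k\Big]_+dx=\frac{\mu zk^2}{4w}.$$

By (10), $b=F(k)\ge k\ge3k^2/2$. Hence (11) gives

$$\|\psi\|^2\le N^2-\frac{z(wb^2+2zb)}3\le N^2-\frac{zk^2(w+3z)}3.$$

Since $z\le w$, we have $3N^2\le2w(w+3z)$. Therefore

$$\frac{\|\psi\|}N\le1-\frac{zk^2(w+3z)}{6N^2}\le1-\frac{zk^2}{4w}\le\frac{D(\psi)}\mu,$$

which is (13).

For the remaining cases, let $k\ge k_0$, where $k_0$ is $1/2$ or $2/3$. Then $F(k)\ge k_0$ by (10). Put $c_0=\sqrt{3-2k_0}$ and $y_0=\min\{1,D(g_k)\}$. Lemma 4(i), $\|F\|=1/\sqrt3$ and the triangle inequality give

$$\frac{D(\psi)}{\sqrt3\,\|\psi\|}\ge\frac{wx_0+zy_0}{w+c_0zy_0}\ge\frac{wx_0+z}{w+c_0z}.$$

The last step uses $c_0x_0\ge1$ and $y_0\le1$. So (13) follows once we show that

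$$\sqrt3\,N(wx_0+z)\ge\mu(w+c_0z). \tag{16}$$

*Case 3: $w\le1/2$ and $k\ge1/2$.* Here $c_0=\sqrt2$. The square of the left side of (16) is at least $0.864(w^2+3wz+3z^2)$. The square of the right side is at most $w^2+3wz+2z^2$. The difference of these two bounds is $0.592z^2-0.408wz-0.136w^2$, which is nonnegative because $z\ge w$.

*Case 4: $w\ge1/2$ and $k\ge2/3$.* Here $c_0x_0=6/5$. Use $\sqrt3\,N\ge w+3z/2$ and the second bound in (15). The left side of (16) minus the right side is at least

$$(wx_0+z)\Big(w+\frac32z\Big)-\Big(w+\frac54z\Big)\Big(wx_0+\frac65z\Big)=wz\Big(\frac{x_0}4-\frac15\Big)\ge0.$$

This completes the proof of (13), and hence of the inequality in (i).

It remains to prove sharpness. Let $\sigma$ be constant on an interval of probability $w$ containing $u$. Let this value tend to infinity, while $\sigma$ keeps finitely many fixed values elsewhere. As $r\to\infty$, we have $F(rx)\to1$ for $x>0$ and $D\{F(r\,\cdot)\}=Ef(|\varepsilon|/r)\to f(0)$. Therefore

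$$\mathrm{ARE}(u)\to\frac{\{w\int f^2+zf(0)\}^2}{3N^2}. \tag{17}$$

For (i), take $s(t)\propto(2wt+z)^{1/3}$. The corresponding density is (4), which satisfies (C4). Since $f(0)=E(1/S)$, the expression in braces in (17) equals $\int_0^1(2wt+z)/s(t)\,dt=\mu$. The limit is thus $e(w)$.

For (ii), start from the parabolic density and cut a continuous symmetric notch at the origin, keeping $h(0)>0$. Renormalize, and let both the width of the notch and $h(0)$ tend to zero. Then $\int f^2\to x_0$ and $f(0)\to0$, so the right side of (17) tends to $e_0(w)$.

Finally, suppose that $\sigma(U)$ takes finitely many values and that the smallest of their probabilities is $w$. The pointwise bounds then hold for almost every $u$, so they hold for $\overline{\mathrm{ARE}}$. In the construction leading to (17), $V$ stays bounded on the other regions, because there $\nu\le1/4$ and $\tau(u)\ge w\int h_u^2$. The region with diverging scale therefore dominates both the numerator and the denominator of $\overline{\mathrm{ARE}}$. Hence $\overline{\mathrm{ARE}}$ also tends to the limit in (17), and both bounds are sharp for it. □
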